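# Exact Feedback Linearization of Itô Systems: A Criterion for Analytic Systems and Its Doubly Exponential Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Itô control system with $n$ states is $g$-linearizable if coordinates and feedback make its drift linear and controllable, the dispersion remaining arbitrary. Sládeček asked for a general criterion. For real analytic systems, with any number of inputs and noises, we give a rank test that is necessary and sufficient outside a proper analytic subset of the state space. It uses derivatives of order at most $(4n)^{2^{n+1}}+2n$.

This growth is unavoidable. For large $n$, every criterion has order at least $2^{2^{cn}}$, even for one input and one Brownian motion. For deterministic and Stratonovich systems, order $n$ suffices. Deciding whether a polynomial Itô system is $g$-linearizable at some point is EXPSPACE-complete. At a prescribed point, with one input and several Brownian motions, the question is undecidable.

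Finally, for smooth single-input systems with $n\ge3$ that satisfy a regularity condition on the noise, we give necessary and sufficient conditions in terms of a connection.

**Keywords:** exact linearization, feedback linearization, Itô integral, second order geometry, Mayr–Meyer ideals. **MSC:** 93B18, 93E03, 68Q17.

## 1 Introduction

Sládeček [19] distinguished six exact linearization problems for stochastic systems. He identified Itô $g$-linearization as probably the hardest. It leads to equations of high order that commutators do not reduce to first order. Its general solution, including geometric criteria, heads his list of open problems.

We solve this problem for analytic systems at generic points (Theorem 9). Our main result, Theorem 14, is that the least possible order of a criterion is $2^{2^{\Theta(n)}}$. So the failure of the commutator method is a property of the problem, and no other method can avoid it.

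### 1.1 Dynamical Systems

**Definition 1.** An *Itô system* $\Theta=(f,g,\sigma)$ on a connected open set $U\subset\mathbb R^n$ is an equation
$$dx=\Big(f(x)+\sum_{l=1}^m g_l(x)u_l\Big)dt+\sigma(x)\,dw$$
with smooth coefficients and a $k$-dimensional Brownian motion $w$. Its *generator* is
$$\mathcal A=\sum_i f_i\partial_i+\frac12\sum_{i,j}a_{ij}\partial_i\partial_j,\qquad a=\sigma\sigma^T .$$

We identify vectorfields with first order operators. By the Itô rule, a new coordinate $T_i(x)$ has drift $\mathcal AT_i+\sum_l u_l\,g_lT_i$.

### 1.2 Linearity

**Definition 2.** The system is *$g$-linearizable at $x_0$* if a local diffeomorphism $z=T(x)$ and a regular feedback $u=\alpha(x)+\beta(x)v$ bring it, near $x_0$, to the form
$$dz=(Az+Bv+e)\,dt+\tilde\sigma(z)\,dw .$$
Here $A,B,e$ are constant, $(A,B)$ is controllable, $B$ has rank $m$, and $\tilde\sigma$ is arbitrary.

We write *linearizable* for short. The constant $e$ admits points that are not equilibria, as suggested in [19, §1.3]. The *equilibrium normalization* is the additional requirement $e=0$, $T(x_0)=0$, $\alpha(x_0)=0$. We impose it only where we say so.

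### 1.3 Criteria

**Definition 3.** Fix $n,m,k$. A *criterion of order $N$* is a set $\mathcal C$ of $N$-jets of triplets $(f,g,\sigma)$ with two properties.

1. If a smooth system is linearizable at $x$, its $N$-jet at $x$ lies in $\mathcal C$.
2. If all $N$-jets of an analytic system on $U$ lie in $\mathcal C$, the system is linearizable at some point of $U$.

Let $N(n)$ be the least order at which criteria exist for all $m,k$. Let $N_1(n)$ be the least order for $m=k=1$.

Nothing is assumed about the form of $\mathcal C$. It may be described by brackets, curvatures, ranks or any other operations.

### 1.4 Previous Work

The deterministic problem was solved by Jakubczyk and Respondek [12] and by Hunt, Su and Meyer [11]. For Itô systems, a bracket criterion proposed by Lahdhiri and Alouani is discussed and disputed in [19, §1.6]. The same paper derives the equations for a single-input linearizing transformation and treats a commuting case.

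Pan [17] studied complete linearization and canonical forms, which constrain the dispersion too. Mellone and Scarciotti [15] characterized linearization when the noise is decoupled from all but the last coordinate. In these problems the conditions reduce to first order geometry. We know of no earlier general criterion, or lower bound, for the problem of Definition 2.

Our upper bound uses known tools: Riquier's theorem and Hermann's method [10]. Grigoriev [9] and Chistov and Grigoriev [5] adapted that method to differential operators. We include a short proof of the version we need.

The lower bounds use the ideals of Mayr and Meyer [14] and a device of Denef and Lipshitz [6]. The new step is their realization by control systems in Sections 3.2 and 3.3. Splitting a generator by a connection, as in Section 3.6, is standard in second order geometry [7].

## 2 Useful Relations

### 2.1 Deterministic Case

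A deterministic system is linearizable exactly when the distributions $\operatorname{span}\{\operatorname{ad}_f^ig_l:i<j\}$, $1\le j\le n$, have constant rank and are involutive, the first having rank $m$ and the last rank $n$ [12]. Wherever the ranks are locally constant, these conditions can be read from $n$-jets. So there is a criterion of order $n$. The same holds for Stratonovich $g$-linearization, in which $\sigma$ plays no role [19, §4.1].

### 2.2 Canonical Form

**Proposition 4.** *The system is linearizable at $x_0$ if and only if $g(x_0)$ has rank $m$ and there are positive integers $\kappa_1+\dots+\kappa_m=n$ and functions $\lambda_1,\dots,\lambda_m$ such that*
$$g_l\mathcal A^i\lambda_j=0\ \text{ near }x_0\qquad(\text{all }l,j;\ 0\le i\le\kappa_j-2),\tag{1}$$
$$\text{the }n\text{ differentials }\ d\mathcal A^i\lambda_j\ \ (0\le i<\kappa_j)\ \text{ are independent at }x_0.\tag{2}$$
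*The equilibrium normalization adds the conditions $\mathcal A^i\lambda_j(x_0)=0$ for $0\le i\le\kappa_j$.*

*Proof.* Controllability gives $\operatorname{Im}A+\operatorname{Im}B=\mathbb R^n$, so a translation and a constant feedback remove $e$. Linear transformations produce no Itô term, so the drift can be put in Brunovský form [4]. Take for $\lambda_j$ the first coordinate of the $j$-th integrator chain.

Conversely, use the functions in (2) as coordinates. By (1), the $g_l$ have components only along the last coordinates of the chains. Hence the matrix $(g_l\mathcal A^{\kappa_j-1}\lambda_j)$ is nonsingular, and a feedback makes the drifts of these coordinates equal to $v_j$. The last assertion says that the coordinates and the uncontrolled drift vanish at $x_0$. ∎

### 2.3 Linear Partial Differential Equations

Let $\mathbb F$ be the field of fractions of the analytic functions on $U$, and let $\mathcal D_j=\mathbb F[\partial_1,\dots,\partial_j]$. Order multi-indices by degree and then lexicographically. Given a left ideal $I\subset\mathcal D_n$, call $\partial^\gamma$ *principal* if it is the leading derivative of an element of $I$, and *parametric* otherwise.

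**Theorem 5** (Riquier–Janet [18]; see also [13]). *Let $I$ be generated by finitely many operators with analytic coefficients. There is an analytic function $\delta\not\equiv0$ with the following property. If $\delta(x)\ne0$, then any values of the parametric derivatives at $x$, finitely many of them nonzero, are attained by an analytic germ annihilated by the generators.*

Here $\delta$ is a common denominator for the computation of a Janet basis of $I$.

**Lemma 6.** *Let the rows $b,a_1,\dots,a_r\in\mathcal D_j^{\,q}$ have order at most $d$, where $d\ge1$, and suppose $b=\sum c_ia_i$ with $c_i\in\mathcal D_j$. Put $Q=8ndq$. Then the $c_i$ can be chosen of order at most*
$$Q+Q^2+Q^4+\dots+Q^{2^{j-1}}\le Q^{2^j}.$$

*Proof.* We use induction on $j$, for arbitrary commuting derivations. The case $j=0$ is trivial.

The ring $\mathcal D_j$ has a skew field of fractions. Keep a maximal right independent set of columns of the matrix $(a_i)$. A left combination of rows that vanishes in these columns vanishes in all columns, so the solutions are unchanged. We may therefore assume that $a_1,\dots,a_q$ form an invertible matrix over the skew field.

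Put $e=2ndq=Q/4$. The operators of order at most $e$ have dimension $\binom{e+j}{j}$, both as a left and as a right $\mathbb F$-space. Moreover
$$\binom{e+d+j}{j}\Big/\binom{e+j}{j}\le(1+d/e)^n<1+1/q .$$
Counting unknowns and equations gives two facts.

- For each $i>q$ there is $\Delta_i\ne0$ of order at most $e$ with $\Delta_ia_i$ in the left span of $a_1,\dots,a_q$.
- For each $l\le q$ there is a nonzero column $v_l$ of order at most $e$ with $a_{l'}v_l=0$ for all $l'\le q$, $l'\ne l$. Invertibility gives $a_lv_l\ne0$.

After a rational linear change of $\partial_1,\dots,\partial_j$, the leading coefficient of each $\Delta_i$ with respect to $\partial_j$ lies in $\mathbb F$. Divide $c_i$ by $\Delta_i$ and absorb the quotient into $c_1,\dots,c_q$. This gives $\deg_{\partial_j}c_i<e$ for $i>q$. For $l\le q$ we have
$$c_l\,(a_lv_l)=\Big(b-\sum_{i>q}c_ia_i\Big)v_l ,$$
so $\deg_{\partial_j}c_l<2e+d\le3e$.

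Write $c_i=\sum_{\mu<3e}c_{i\mu}\partial_j^\mu$ with $c_{i\mu}\in\mathcal D_{j-1}$. Expand $b$ and the rows $\partial_j^\mu a_i$ in powers of $\partial_j$. We obtain a solvable system over $\mathcal D_{j-1}$ with at most $4eq$ columns and entries of order at most $d$. Its constant is $8nd\cdot4eq=Q^2$. Since $3e\le Q$, the induction is complete. ∎

### 2.4 Binomial Ideals

Call $p_0,\dots,p_\rho\in\mathbb Q[\xi_1,\dots,\xi_d]$ a *quadratic instance* if they are linearly independent and each has the form $\xi_a\xi_b-\xi_c\xi_e$. The indices lie in $\{0,\dots,d\}$, with the convention $\xi_0=1$.

**Theorem 7** (Mayr–Meyer [14]; see also [1]).

*(i) Deciding whether $p_0\in(p_1,\dots,p_\rho)$ for a quadratic instance is EXPSPACE-hard.*

*(ii) For every $h\ge1$ there is a quadratic instance with $d+\rho=O(h)$ such that $p_0\in(p_1,\dots,p_\rho)$, and every representation of $p_0$ has a cofactor of degree at least $2^{2^h}$.*

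In [14] these statements concern differences of monomials, of bounded degree in (ii). To obtain the present form, name each monomial by a chain of new variables, each the product of two earlier ones. Then discard linearly dependent generators. Instances with $p_0$ in the linear span of the generators are decided directly. In (ii), substituting back changes degrees by a bounded factor, which a shift of $h$ absorbs.

## 3 Stochastic Case

### 3.1 The General Criterion

Put $\nu=(4n)^{2^{n+1}}$.

**Definition 8.** The system *passes the test at $x$* if $g(x)$ has rank $m$ and there are positive integers $\kappa_1+\dots+\kappa_m=n$ and polynomials $\lambda_j$ of degree at most $\nu+2n$ such that (2) holds at $x$ and
$$\big(\partial^\gamma g_l\mathcal A^i\lambda_j\big)(x)=0\qquad(\text{all }l,j;\ |\gamma|\le\nu;\ 0\le i\le\kappa_j-2).\tag{3}$$

Equations (3) form a finite linear system for the coefficients of the $\lambda_j$. Condition (2) asks that one determinant not vanish identically on its solution space. The test depends only on the $(\nu+2n)$-jet of $\Theta$ at $x$.

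**Theorem 9.**

*(i) A smooth system that is linearizable at $x$ passes the test at $x$.*

*(ii) For an analytic system there is an analytic $\delta\not\equiv0$ with the following property. If $\delta(x)\neq0$ and the system passes the test at $x$, then it is linearizable at $x$ by an analytic transformation.*

*(iii) An analytic system is either nowhere linearizable, or linearizable outside the zero set of a nonzero analytic function.*

*Parts (i) and (ii) also hold with the equilibrium normalization, if the conditions in Proposition 4 are added to the test.*

*Proof.* For (i), take Taylor polynomials in Proposition 4.

For (ii), let $I_\kappa$ be the left ideal generated by the operators $g_l\mathcal A^i$ with $i\le\kappa-2$, where $\kappa\le n$. These have order less than $2n$. For each principal $\partial^\gamma$ with $|\gamma|\le2n$, choose
$$P_\gamma=\partial^\gamma+\text{lower terms}\in I_\kappa .$$
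Apply Lemma 6 with $q=1$ and $d=2n$. It shows that $P_\gamma$ is an $\mathbb F$-linear combination of the operators $\partial^{\gamma'}g_l\mathcal A^i$ with $|\gamma'|\le(16n^2)^{2^n}=\nu$. Let $\delta$ be the product, over all $\kappa$, of the denominators in these combinations and the functions given by Theorem 5.

Suppose $\delta(x)\ne0$ and $\lambda_j$ satisfies (3). Then $P_\gamma\lambda_j(x)=0$ for all the operators $P_\gamma$ of $I_{\kappa_j}$. Theorem 5 gives an analytic solution $\tilde\lambda_j$ of (1) with the same parametric derivatives at $x$ up to order $2n$. The operators $P_\gamma$ annihilate $\tilde\lambda_j$. By induction along the ordering, $\lambda_j$ and $\tilde\lambda_j$ have the same $2n$-jet at $x$. Condition (2) and the equilibrium conditions involve only these jets, so Proposition 4 applies.

For (iii), use the $P_\gamma$ to express the principal derivatives through the parametric ones. The determinant in (2) becomes a polynomial in the parametric derivatives. Its coefficients are analytic functions divided by powers of $\delta$.

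If $\Theta$ is linearizable somewhere, it is linearizable on an open set, hence at a point where $\delta\ne0$. So for some $(\kappa_j)$ one of these coefficients is not identically zero. By Theorem 5, the system is linearizable wherever this coefficient, $\delta$, and a maximal minor of $g$ are nonzero. ∎

### 3.2 Martingale Coordinates

Consider a family of equations $dy=b(y,\theta)\,dt+c(y,\theta)\,dw$ on $\mathbb R^D$, smooth in $y$ and polynomial in the real parameter $\theta$. Denote its generators by $\mathcal B_\theta$.

*Martingale coordinates at $y_0$* are local coordinates $\varphi_1,\dots,\varphi_D$ with $\mathcal B_\theta\varphi_j=0$ for all $\theta$. We embed the problem of their existence in the linearization problem.

Let $M=2+\deg_\theta c$. Define a single-input system $\Theta(\mathcal B)$ with $n=2D+5$ states by
$$\begin{aligned}
&dr_i=r_{i+1}\,dt\quad(0\le i<D), && dr_D=q\,r_0\,dt,\\
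&dq=s\,dw_1,\qquad ds=\theta\,dt, && d\theta=u\,dt,\\
&d\tau=dt, && dy=\theta^{2M}b\,dt+\theta^Mc\,dw .
\end{aligned}$$
No new Brownian motion is introduced. If $c_1$ is the first column of $c$, the generator is
$$\mathcal A=\mathcal G+\theta\,\partial_s+\theta^Ms\,(c_1\cdot\partial_y)\,\partial_q+\theta^{2M}\mathcal B_\theta,\tag{4}$$
$$\mathcal G=\partial_\tau+\tfrac12s^2\partial_q^2+\sum_{i<D}r_{i+1}\partial_{r_i}+qr_0\,\partial_{r_D}.$$

**Proposition 10.** *Let $X$ be a state whose $y$-component is $y_0$.*

*(i) If $\Theta(\mathcal B)$ is linearizable at $X$, there are martingale coordinates at $y_0$.*

*(ii) If $qsr_0\ne0$ at $X$, the converse holds.*

*(iii) Suppose $qsr_0\ne0$ at $X$, and there are local coordinates with $\mathcal B_\theta\varphi_j=O(|y-y_0|^{N+1})$ for all $\theta$. Then $\Theta(\mathcal B)$ has the same $N$-jet at $X$ as a system that is linearizable at $X$ and has the same $g$ and $\sigma$.*

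*Proof.* (i) Put $z_i=\mathcal A^{i-1}\lambda$, with $\lambda$ from Proposition 4. For $i\le n-2$, both $z_i$ and $\mathcal Az_i$ are independent of $\theta$. The four terms of (4) involve disjoint sets of powers of $\theta$. Hence $\partial_sz_i=0$ and $\mathcal B_\theta z_i=0$ for all $\theta$.

The $n-2$ independent functions $z_1,\dots,z_{n-2}$ therefore form coordinates in the $n-2$ variables $(r,q,\tau,y)$. Their Jacobian with respect to $y$ has rank $D$. Freeze $r,q,\tau$ and select $D$ of them.

(ii) Normalize $\varphi_j(y_0)=0$, and let $\tau_0$ be the $\tau$-component of $X$. Put
$$\Pi=\sum_{j=0}^{D-1}\varphi_{j+1}(y)\frac{(\tau-\tau_0)^j}{j!}+\frac{(\tau-\tau_0)^{D+1}}{(D+1)!},\qquad\lambda=r_0+\Pi .$$
Then $\mathcal A^i\Pi=\partial_\tau^i\Pi$. The $n$ functions $\mathcal A^ir_0$, $0\le i<n$, are
$$r_0,\dots,r_D,\quad qr_0,\dots,qr_D,\quad q^2r_0,\quad s^2r_0+q^2r_1,\quad 2s\theta r_0+(\text{terms free of }\theta).$$
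Only the last depends on $\theta$, so (1) holds.

At $X$, the first $D+1$ differentials $d\mathcal A^i\lambda$ are $dr_j+d\varphi_{j+1}$ for $j<D$, and $dr_D+d\tau$. The remaining ones are $d\mathcal A^ir_0$.

Since $qr_0\neq0$, the differentials of $qr_0,\dots,qr_D,q^2r_0$ span $dq,dr_0,\dots,dr_D$. The first group then supplies $dy$ and $d\tau$. The last two supply $ds$ and $d\theta$, because $sr_0\ne0$. This proves (2).

(iii) Replace $b$ by $b-(\partial\varphi/\partial y)^{-1}\mathcal B_\theta\varphi$. This preserves the $N$-jet and makes the $\varphi_j$ martingale coordinates. Apply (ii). ∎

**Remark 11.** The function $\lambda=r_0$ satisfies (1) and $g\mathcal A^{n-1}\lambda\neq0$ wherever $sr_0\ne0$, whatever $\mathcal B$ is. So relative degree $n$ does not imply linearizability for Itô systems. The equations of [19, §4.4] must be read together with condition (2).

### 3.3 Systems with a Single Brownian Motion

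With one Brownian motion, the symbol of every $\mathcal B_\theta$ is a square. We must make a single curve of squares impose prescribed quadratic equations, with no unwanted ones, using only linearly many variables.

**Lemma 12.** *Let $V$ be a rational vector space. Let $Q_1,\dots,Q_t\in\operatorname{Sym}^2V$ each be a difference of two products of vectors. There are a space $H$ of dimension $10t$ and a polynomial curve $c(\theta)$ in $V\oplus H$, of degree less than $16t$, such that the span $W$ of the coefficients of $c(\theta)^2$ satisfies*
$$W\cap\operatorname{Sym}^2V=\operatorname{span}(Q_1,\dots,Q_t).$$

*Proof.* Put $(\epsilon_1,\dots,\epsilon_4)=(1,-1,-1,1)$. By polarization, $4Q_j=\sum_l\epsilon_lv_{jl}^2$ with $v_{jl}\in V$. For each $j$ introduce two new basis vectors $h_j,h_j'$, and set
$$(h_{j1},\dots,h_{j4})=\big(h_j+h_j',\ \ h_j-h_j',\ \ 2h_j+\tfrac12h_j',\ \ 2h_j-\tfrac12h_j'\big).$$
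These four vectors are pairwise nonproportional in a plane. Up to a factor, the only linear relation among their squares is $\sum_l\epsilon_lh_{jl}^2=0$.

Let $L=8t$. Choose a curve $c_0$ of degree less than $L$ that takes the $L$ values $h_{jl}\pm v_{jl}$ at the nodes $\theta=1,\dots,L$. With further new basis vectors $k_0,\dots,k_{L-1}$, put
$$\mu(\theta)=\prod_{i=1}^L(\theta-i),\qquad c=c_0+\mu\sum_{i<L}\theta^ik_i .$$
The elements of $W$ are the tensors $\Lambda(c^2)$, where $\Lambda$ is a linear functional on polynomials of degree at most $4L-2$. Evaluation at the nodes shows that $W$ contains
$$\sum_l\epsilon_l\big[(h_{jl}+v_{jl})^2+(h_{jl}-v_{jl})^2\big]=8Q_j .$$

Conversely, suppose $\Lambda(c^2)\in\operatorname{Sym}^2V$. Let $\pi_a(\theta)$ be the coordinates of $c_0$ along the vectors $h_j,h_j'$. The components of $\Lambda(c^2)$ that involve the $k_i$ give
$$\Lambda(\mu\pi_a\theta^i)=0\quad(i<L),\qquad\Lambda(\mu^2\theta^i)=0\quad(i\le2L-2).$$
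The $\pi_a$ have no common zero at the nodes. By interpolation, every polynomial of degree at most $3L-2$ can be written as $\sum_a\pi_aF_a+\mu F$, with $\deg F_a<L$ and $\deg F\le2L-2$. Hence $\Lambda$ vanishes on all multiples of $\mu$.

So $\Lambda$ is a combination of evaluations at the nodes, with weights $\Lambda_{jl}^\pm$. The component of $\Lambda(c^2)$ in $\operatorname{Sym}^2H$ vanishes, which forces $\Lambda_{jl}^++\Lambda_{jl}^-=\gamma_j\epsilon_l$ for some numbers $\gamma_j$. Its component in $\operatorname{Sym}^2V$ is then $4\sum_j\gamma_jQ_j$. ∎

**Proposition 13.** *From a quadratic instance one can construct, in polynomial time, a family $\mathcal B_\theta$ on $\mathbb R^D$ with $D=O(d+\rho)$. It has one Brownian motion, its coefficients are independent of $y$, and it has the following properties.*

*(i) If $p_0\in(p_1,\dots,p_\rho)$, there are no martingale coordinates at any point.*

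*(ii) If $p_0$ has no representation with cofactors of degree at most $2N$, then at every $y_0$ there are local coordinates with $\mathcal B_\theta\varphi_j=O(|y-y_0|^{N+1})$ for all $\theta$.*

*Proof.* Let $V$ have the basis $\xi_1,\dots,\xi_d,\chi_0,\dots,\chi_d$. For $p_j=\xi_a\xi_b-\xi_c\xi_e$ put $Q_j=\chi_a\chi_b-\chi_c\chi_e$.

Apply Lemma 12 to the linearly independent forms $Q_0,\dots,Q_\rho$ and $\chi_0\xi_1,\dots,\chi_0\xi_d$. Choose a complement $W'$ to their span in $W$, so that $W'\cap\operatorname{Sym}^2V=0$. Form the external direct sum
$$Z=V\oplus H\oplus W'\oplus\mathbb Q\zeta,\qquad D=\dim Z=O(d+\rho).$$
Define a linear map $\pi:W\to Z$ by
$$\chi_0\xi_i\mapsto\chi_i,\qquad Q_0\mapsto\zeta,\qquad Q_j\mapsto0\quad(j\ge1),$$
and by sending $W'$ identically to its copy in $Z$.

Regard $Z$ as a space of constant vectorfields on $\mathbb R^D$, and $\operatorname{Sym}Z$ as the ring of operators with constant coefficients. Put
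$$\mathcal B_\theta=\tfrac12\big(c(\theta)^2-\pi(c(\theta)^2)\big).$$
This is the generator with dispersion $c$ and drift $-\frac12\pi(c^2)$. Its coefficients with respect to $\theta$ span the operators $S-\pi S$, $S\in W$. Let $J$ be the ideal they generate. The construction uses only interpolation and linear algebra of polynomial size.

(i) Modulo $J$ we have $\chi_i\equiv\chi_0\xi_i$, and therefore $Q_j\equiv\chi_0^2p_j$. It follows that $\chi_0^2p_j\equiv0$ for $j\ge1$, and that $\zeta\equiv\chi_0^2p_0$. If $p_0\in(p_1,\dots,p_\rho)$, then $\zeta\in J$. The vectorfield $\zeta$ then annihilates every common solution, so the solutions cannot form coordinates.

(ii) Let $J_N$ be the span of the products of the operators $S-\pi S$ with monomials of degree at most $N$. We claim that $J_N\cap Z=0$.

Let $\omega$ be a new variable. Define a ring homomorphism
$$\psi:\operatorname{Sym}Z\to\mathbb Q[\omega,\xi]\otimes\operatorname{Sym}H$$
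as follows. It fixes the $\xi_i$ and $H$, and it sends
$$\chi_0\mapsto\omega,\qquad\chi_i\mapsto\omega\xi_i,\qquad\zeta\mapsto\omega^2p_0 .$$
It sends an element of the summand $W'$ to the image of the corresponding quadratic form on $V\oplus H$.

Then $\psi(S-\pi S)$ lies in the span of $\omega^2p_1,\dots,\omega^2p_\rho$ for every $S\in W$. The images of elements of $Z$ have degree at most two in $\xi$. So every element of $\psi(J_N)$ has the form $\omega^2\sum_{j\ge1}F_jp_j$ with $\deg_\xi F_j\le2N$.

Suppose that $v+h+S'+\gamma\zeta\in J_N$, where $v\in V$, $h\in H$, $S'\in W'$ and $\gamma\in\mathbb Q$. Then
$$\psi(v+h+S')\equiv0\pmod{\omega^2}.$$
The elements $1,\xi_i,\omega,\omega\xi_i$ are linearly independent modulo $\omega^2$. The terms of degree two and one in $H$ therefore show that $h=0$ and $S'\in\operatorname{Sym}^2V$. Hence $S'=0$, and then $v=0$.

What remains is $\gamma\omega^2p_0=\omega^2\sum F_jp_j$. Cancel $\omega^2$ and set $\omega$ and $H$ to zero. The hypothesis gives $\gamma=0$, which proves the claim.

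Consequently there are linear functionals $\Lambda_1,\dots,\Lambda_D$ on the operators of order at most $N+2$ that vanish on $J_N$ and are dual to a basis of $Z$. Let $\varphi_j$ be the polynomial with $(P\varphi_j)(y_0)=\Lambda_j(P)$ for all such operators $P$. These polynomials are the required coordinates. ∎

### 3.4 Order and Complexity

**Theorem 14.** *There is a constant $c>0$ such that, for all sufficiently large $n$,*
$$2^{2^{cn}}\le N_1(n)\le N(n)\le(4n)^{2^{n+1}}+2n .$$
*More precisely, for every large $n$ there is a polynomial system with $n$ states and $m=k=1$ that is nowhere linearizable. Yet at every point of a nonempty open set it agrees, to order $\lfloor2^{2^{cn}}\rfloor$, with a system that is linearizable at that point.*

*Proof.* The upper bound is Theorem 9.

For the lower bound, apply Proposition 13 to the instance of Theorem 7(ii), and form $\Theta(\mathcal B)$. It has $O(h)$ states and $m=k=1$. By Propositions 13(i) and 10(i), it is nowhere linearizable.

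Let $2N<2^{2^h}$. By Propositions 13(ii) and 10(iii), each of its $N$-jets on $\{q,s,r_0>0\}$ is the jet of a linearizable system. A criterion of order $N$ must contain all these jets by property 1 of Definition 3. It then violates property 2.

To reach every large $n$, append integrators. Replace $u$ by a new state $u'$ with $du'=u\,dt$, so that the generator becomes $\mathcal A+u'g$. By Proposition 4, a function $\lambda$ linearizes the extended system exactly when it is independent of $u'$ and linearizes the original one. Agreement of jets is preserved. Finally, take $h$ to be a small constant multiple of $n$. ∎

In the next theorem, polynomials have rational coefficients and exponents are written in unary.

**Theorem 15.** *Deciding whether a polynomial Itô system is linearizable at some point of $\mathbb R^n$ is EXPSPACE-complete. It remains so for $m=k=1$.*

*Proof.* Given a quadratic instance, form $\Theta(\mathcal B)$. If $p_0$ lies in the ideal, the system is nowhere linearizable. Otherwise Proposition 13(ii) applies for every $N$. By Proposition 10(iii) and Theorem 9(i), the system then passes the test on an open set. By Theorem 9(ii), it is linearizable somewhere. Hardness follows from Theorem 7(i), since EXPSPACE is closed under complement.

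For membership, Theorem 9 shows that we need the outcome of the test at a generic $x$. Let $\ell$ be the input length. For each choice of $(\kappa_j)$, equations (3) have a polynomial matrix of size at most $2^{2^{\operatorname{poly}(\ell)}}$. Cramer's rule gives a polynomial basis of its kernel. Substitute a general kernel element into the determinant (2). The result is a form of degree $n$ in the kernel coordinates, with coefficients polynomial in $x$.

After clearing denominators, these coefficients, the minors of the matrix, and the minors of $g$ have degree and coefficient length at most some $E=2^{2^{\operatorname{poly}(\ell)}}$. No nonzero polynomial with these bounds vanishes at the point $x_i=2^{(3E)^i}$. So it suffices to run the test at this one point.

This requires ranks and determinants of integer matrices of doubly exponential bit size. They are computable in space polylogarithmic in that size, with entries recomputed when needed [2, 3, 16]. The space used is exponential in a polynomial of $\ell$. ∎

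**Remark 16.** The lower bounds on order and complexity persist for uniformly elliptic noise, with $m=1$ and $k=n+1$. Add an independent Brownian motion to every state, so that $\mathcal A$ becomes $\mathcal A'=\mathcal A+\frac12\Delta$. The proof of Proposition 10(i) is unchanged.

For Proposition 10(iii), put $\mathcal H=\partial_\tau+\frac12(\partial_\tau^2+\Delta_y)$. Replace $\Pi$ by a polynomial $\Pi'$ in $\tau$ such that $\mathcal H^i\Pi'$ and $\partial_\tau^i\Pi$ agree to first order along $\tau=\tau_0$, for $i<n$. This is a triangular system for $2n$ coefficients of $\Pi'$. Its solution consists of combinations of $1$ and the functions $\Delta_y^a\varphi_j$ with $a<n$.

The functions $z_{i+1}=(\mathcal A')^ir_0+\mathcal H^i\Pi'$ are coordinates, as before. Since $\Delta_y$ commutes with the operators $\mathcal B_\theta$ of Proposition 13, the errors $\mathcal A'z_i-z_{i+1}$ vanish to order $N-4n$. A change of the drift that vanishes to the same order removes them.

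### 3.5 Exceptional Points

No algorithm can extend Theorem 9 to the points where $\delta$ vanishes.

**Theorem 17.** *There are fixed $n$ and $k$ for which the following problem is undecidable: given a single-input polynomial Itô system with these dimensions and a rational point, decide whether the system is linearizable at that point. This holds for both smooth and analytic transformations.*

*Proof.* By Matiyasevich's theorem [8], there are $d$ and $\rho$ for which it is undecidable whether an integer polynomial $P(a)=\sum_{|\beta|\le\rho}P_\beta a^\beta$ has a zero in $\mathbb N^d$.

Take complex variables $Y_1,\dots,Y_d,\eta,\zeta$, and $t_\beta$ for $|\beta|\le\rho$. Consider the following equations for a holomorphic germ $\Phi$ at $0$, where subscripts denote derivatives:
$$d\Phi_\zeta=0,\qquad\Phi_{\eta\eta}=0,\qquad\Phi_{t_\beta t_\gamma}=0,$$
$$(1+\eta)\,\Phi_{\eta\,t_{\beta+e_i}}=Y_i\,\Phi_{Y_it_\beta}\qquad(|\beta|<\rho),$$
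$$\prod_i(1-Y_i)\sum_\beta P_\beta\,\Phi_{\eta\,t_\beta}=\Phi_\zeta .$$
Every coordinate function except $\zeta$ is a solution.

For any solution, $\Phi_\zeta$ is constant and $U_\beta=\Phi_{\eta t_\beta}$ depends only on $Y$. Differentiating the second line in $\eta$ gives $U_{\beta+e_i}=Y_i\partial_{Y_i}U_\beta$. The last line therefore becomes the equation used in [6]:
$$P(Y_1\partial_{Y_1},\dots,Y_d\partial_{Y_d})\,U_0=\Phi_\zeta\sum_{a\in\mathbb N^d}Y^a .$$

If $P$ has a zero $a$, the coefficient of $Y^a$ forces $\Phi_\zeta=0$. Otherwise $U_0=\sum Y^a/P(a)$ converges, since $|P(a)|\ge1$, and
$$\Phi=\zeta+(1+\eta)\sum_\beta t_\beta U_\beta$$
is a solution. So the solutions contain a coordinate system exactly when $P$ has no zero.

It remains to express these equations by real generators. Write $\Phi''[X]$ for the second derivative in the direction $X$. For coordinate vectors $e_a,e_b$ and a polynomial $F$,
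$$4F\,\partial_a\partial_b\Phi=\Phi''[Fe_a+e_b]+\Phi''[\mathrm i(Fe_a-e_b)].$$
Hence, for each operator $\mathcal E$ in the system, there are real polynomial generators that send $\operatorname{Re}\Phi$ to $2\operatorname{Re}\mathcal E\Phi$ and to $2\operatorname{Re}(\mathrm i\mathcal E\Phi)$.

Add the generators $\varphi\mapsto\frac12(\varphi''[X]+\varphi''[\mathrm iX])$ for $X=e_a$, $e_a+e_b$ and $e_a+\mathrm ie_b$. Their common solutions are the pluriharmonic functions, which are locally real parts of holomorphic functions.

List all these generators as $\mathcal B^{(l)}$. Give them separate Brownian motions and put $\mathcal B_\theta=\sum_l\theta^{2l}\mathcal B^{(l)}$. Martingale coordinates exist at $0$ exactly when $P$ has no zero, and they are then analytic. Apply Proposition 10 at the point where $q=s=r_0=1$ and all other states vanish. The dimensions depend only on $d$ and $\rho$. ∎

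### 3.6 Geometric Conditions for Regular Systems

Theorem 14 concerns the class of all systems. A short geometric criterion exists when the covariance varies sufficiently along $g$. It holds for smooth systems and at a prescribed point.

Let $m=1$, $n\ge3$ and $g(x_0)\ne0$. The operators $C_j=\operatorname{ad}_g^j\mathcal A$, $j\ge1$, have order at most two and no constant term. Let $\mathcal S$ be the module over smooth germs generated by $g$, by the $C_j$, and by the products $Xg$ with $X$ a vectorfield. Every function with $g\varphi=g\mathcal A\varphi=0$ is annihilated by $\mathcal S$.

**Definition 18.** The system is *regular at $x_0$* if the second order symbols of $\mathcal S$ span $\operatorname{Sym}^2T_{x_0}U$, and $\mathcal S$ contains a vectorfield $h$ independent of $g$ at $x_0$.

An integrator chain with generic dispersion is regular, even for $k=1$. Indeed, in canonical coordinates,
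$$C_1=\partial_{n-1}+\tfrac12\sum(\partial_na_{il})\,\partial_i\partial_l,\qquad C_j=\tfrac12\sum(\partial_n^ja_{il})\,\partial_i\partial_l\quad(j\ge2).$$
Regularity follows if $C_2,\dots,C_{2^n}$ span the second order symbols in $\partial_1,\dots,\partial_{n-1}$, modulo those containing $\partial_n$. This is a rank condition on a finite jet of $\sigma$. It holds at the origin for $\sigma_i=z_n^{2^i}$, $i<n$.

For a regular system, choose operators
$$H_{ij}=H_{ji}=\partial_i\partial_j-\sum_l\Gamma_{ij}^l\partial_l\in\mathcal S .$$
They are the Hessian of a torsion-free connection $\nabla$. Write $C_1=\sum c_{ij}H_{ij}+Y$, with $c_{ij}$ symmetric and $Y$ a vectorfield. Define
$$F=\mathcal A-\tfrac12\sum a_{ij}H_{ij},\qquad KX=\nabla_XF,\qquad G=\sum c_{ij}\nabla^2_{ij}F+\nabla_YF,$$
$$\Delta_2=\operatorname{span}\{g,h\},\qquad\Delta_3=\operatorname{span}\{g,h,Kh\}.$$
Here $F$ and $G$ are vectorfields. If $d\varphi$ is parallel, then
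$$\mathcal A\varphi=d\varphi(F),\qquad d\mathcal A\varphi=d\varphi\circ K,\qquad C_1\mathcal A\varphi=d\varphi(G).\tag{5}$$

**Theorem 19.** *Let a smooth single-input system with $n\ge3$ be regular at $x_0$, and make any choice of $h$ and $\nabla$ as above. The system is linearizable at $x_0$ if and only if both of the following hold.*

*(i) At $x_0$, the vectors $g,h,Kh,\dots,K^{n-2}h$ are independent, and $G\notin\Delta_2$.*

*(ii) Near $x_0$, the distributions $\Delta_2$ and $\Delta_3$ are parallel, $Kg\in\Delta_2$, the curvature takes values in $\Delta_2$, and $\nabla K$ takes values in $\Delta_3$.*

*Proof (necessity).* Put $z_i=\mathcal A^{i-1}\lambda$. The module $\mathcal S$ annihilates $z_1,\dots,z_{n-2}$. Their differentials are therefore parallel, and their common kernel is $\Delta_2$. So $\Delta_2$ is parallel and contains the values of the curvature.

By (5), $dz_i\circ K=dz_{i+1}$ for $i\le n-2$. This gives $Kg\in\Delta_2$. Since $h$ is independent of $g$, we have $hz_{n-1}\ne0$. Hence $dz_i(K^jh)$ vanishes for $i+j\le n-2$ and is nonzero for $i+j=n-1$. The independence in (i) follows.

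It also follows that $\Delta_3$ is the common kernel of $dz_1,\dots,dz_{n-3}$. So $\Delta_3$ is parallel. Differentiating $dz_i\circ K=dz_{i+1}$ for $i\le n-3$ shows that $\nabla K$ takes values in $\Delta_3$. Finally, (5) gives
$$dz_i(G)=C_1z_{i+1}=gz_{i+2}\qquad(i\le n-2).\tag{6}$$
Since $gz_n\ne0$, we conclude that $G\notin\Delta_2$.

*Proof (sufficiency).* The annihilator of $\Delta_2$ is a flat parallel subbundle. Let $E$ be its space of parallel sections near $x_0$. These one-forms are closed, because $\nabla$ has no torsion.

Suppose $\omega\in E$ annihilates $Kh$ at $x_0$. Then it annihilates $\Delta_3$ near $x_0$. By (ii), $\omega\circ K$ is parallel and annihilates $g$ and $h$. Thus $\omega\circ K\in E$.

Choose a nonzero $\omega_1\in E$ that annihilates $h,Kh,\dots,K^{n-3}h$ at $x_0$. Put $\omega_i=\omega_1\circ K^{i-1}$. By induction, $\omega_1,\dots,\omega_{n-2}\in E$.

Let $d\lambda=\omega_1$ and $z_i=\mathcal A^{i-1}\lambda$. By (5), $dz_i=\omega_i$ for $i\le n-1$. All these forms annihilate $g$; for the last one, use $Kg\in\Delta_2$. This proves (1).

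The matrix $(\omega_i(K^jh))$ is antitriangular and nonsingular at $x_0$, so $dz_1,\dots,dz_{n-1}$ are independent. Identity (6) holds again, and $G\notin\Delta_2$ gives $gz_n(x_0)\ne0$. This proves (2). ∎

The linearizing function is thus obtained by parallel transport and one quadrature.

## 4 Example: Linearization through the Heat Equation

Consider the system
$$dy_1=\theta\,dw,\qquad dy_2=(y_1+\theta^2)\,dt,\qquad d\theta=u\,dt .$$
Its Itô and Stratonovich drifts coincide. The drift leaves $y_1$ fixed, so the Stratonovich problem has no solution.

The Itô generator is $\mathcal A=\theta^2(\frac12\partial_1^2+\partial_2)+y_1\partial_2$. Equations (1) say that $\lambda$ depends only on $y$ and solves the backward heat equation
$$\tfrac12\partial_1^2\lambda+\partial_2\lambda=0 .$$
For a constant $\gamma$, take
$$z_1=\gamma(y_2-y_1^2)+y_1y_2-\tfrac13y_1^3,\qquad z_2=\mathcal Az_1=\gamma y_1+y_1^2,\qquad z_3=\mathcal Az_2=\theta^2 .$$
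The Jacobian determinant is $-2\theta(\gamma+y_1)(\gamma+2y_1)$. With a suitable $\gamma$ and the feedback $u=v/(2\theta)$, the system is linearized at any point where $\theta\ne0$. At $\theta=0$ the quantity $g\mathcal A^2\lambda$ vanishes for every solution $\lambda$, so linearization is impossible there.

The control reaches $z_2$ only through the quadratic variation of $y_1$. The systems of Section 3.2 use the same effect. The example also shows that controllability of the linear drift is a weak property, since $y_1$ is a local martingale under every control.

## 5 Conclusion

### 5.1 Main Results

(i) For analytic Itô systems, $g$-linearizability outside a proper analytic subset is decided by a rank test of explicit order.

(ii) The least order of a criterion is doubly exponential in the number of states, already for one input and one Brownian motion.

(iii) For regular smooth single-input systems with $n\ge3$, a connection reduces the problem to a Kalman condition and flatness conditions.

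| Problem | Answer | Reference |
|---|---|---|
| Deterministic or Stratonovich | order at most $n$ | Section 2.1 |
| Itô, analytic, generic point | least order $2^{2^{\Theta(n)}}$ | Theorems 9, 14 |
| Itô, polynomial, some point | EXPSPACE-complete | Theorem 15 |
| Itô, polynomial, prescribed point, several noises | undecidable | Theorem 17 |
| Itô, smooth, single input, regular point, $n\ge3$ | curvature conditions | Theorem 19 |

### 5.2 Future Research

(i) Treat smooth systems that are not regular. Theorem 9(ii) depends on analyticity.

(ii) Decide whether Theorem 17 holds with one Brownian motion, or under the equilibrium normalization.

(iii) Determine $N(n)$ for small $n$, and extend Theorem 19 to several inputs.

## References

1. D. Bayer, M. Stillman, On the complexity of computing syzygies, *J. Symbolic Comput.* 6 (1988).
2. S. Berkowitz, On computing the determinant in small parallel time using a small number of processors, *Inform. Process. Lett.* 18 (1984).
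3. A. Borodin, On relating time and space to size and depth, *SIAM J. Comput.* 6 (1977).
4. P. Brunovský, A classification of linear controllable systems, *Kybernetika* 6 (1970).
5. A. Chistov, D. Grigoriev, Complexity of Janet basis of a D-module, arXiv:0704.1257.
6. J. Denef, L. Lipshitz, Power series solutions of algebraic differential equations, *Math. Ann.* 267 (1984).
7. M. Émery, *Stochastic Calculus in Manifolds*, Springer, 1989.
8. Yu. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.
9. D. Grigoriev, Weak Bézout inequality for D-modules, arXiv:cs/0311053.
10. G. Hermann, Die Frage der endlich vielen Schritte in der Theorie der Polynomideale, *Math. Ann.* 95 (1926).
11. L. R. Hunt, R. Su, G. Meyer, Design for multi-input nonlinear systems, in *Differential Geometric Control Theory*, Birkhäuser, 1983.
12. B. Jakubczyk, W. Respondek, On linearization of control systems, *Bull. Acad. Polon. Sci. Sér. Sci. Math.* 28 (1980).
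13. A. G. Khovanskii, S. P. Chulkov, The Hilbert polynomial for systems of linear partial differential equations with analytic coefficients, *Izv. Math.* 70 (2006).
14. E. Mayr, A. Meyer, The complexity of the word problems for commutative semigroups and polynomial ideals, *Adv. Math.* 46 (1982).
15. A. Mellone, G. Scarciotti, Stochastic relative degree and path-wise control of nonlinear stochastic systems, arXiv:2205.02759.
16. K. Mulmuley, A fast parallel algorithm to compute the rank of a matrix over an arbitrary field, *Combinatorica* 7 (1987).
17. Z. Pan, Differential geometric condition for feedback complete linearization of stochastic nonlinear system, *Automatica* 37 (2001); Canonical forms for stochastic nonlinear systems, *Automatica* 38 (2002).
18. C. Riquier, *Les systèmes d'équations aux dérivées partielles*, Gauthier-Villars, 1910; M. Janet, *Leçons sur les systèmes d'équations aux dérivées partielles*, Gauthier-Villars, 1929.
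19. L. Sládeček, Exact feedback linearization of stochastic control systems, arXiv:math/0211382.
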